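\documentclass[aps,onecolumn,amsmath,letterpaper]{revtex4}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\smax}{\operatorname*{smax}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bond}{\mathbin{\sim}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Vertical Phase Boundary and Mixed Phase of the Bethe Spin-Glass\\ at Every Even Connectivity, Down to Zero Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $\pm J$ Ising spin-glass with ferromagnetic bias $\rho$ on a random regular graph of even connectivity $C\ge4$. At every temperature from the multicritical one down to and including zero, we prove that the free energy converges to that of the unbiased model if and only if $\rho\le1/\sqrt{C-1}$. The boundary of the spin-glass phase is therefore exactly vertical. We then show that, below the multicritical temperature, this line is followed by an interval of biases in which no replica symmetric solution gives the free energy. In this thermodynamic sense a mixed phase exists. The proofs assume no replica symmetry breaking ansatz. The transition is located through the free energy: we do not prove that the magnetization itself is nonzero beyond it, and odd connectivities are not covered.
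\end{abstract}
\maketitle

\section{Introduction}

How much ferromagnetic bias a Spin-Glass (SG) can absorb before its thermodynamics changes is one of the oldest questions about its phase diagram. Gauge symmetry confines the ferromagnet to one side of the vertical line through the multicritical point. Nishimori argued that the phase boundary follows this line down to zero temperature~\cite{Nishimori}. The alternative is a reentrant boundary, across which cooling destroys order. It is hard to decide between the two, because the boundary runs inside the region of Replica Symmetry Breaking (RSB).

At fixed finite connectivity $C$, the answer has depended on the approximation used. The Replica Symmetric (RS) theory gives a reentrant boundary~\cite{KT,CCCST}. For $C=3$ at zero temperature it places the transition at bias $3/4$, while the multicritical bias is $1/\sqrt2\simeq0.707$. With one step of RSB, Castellani, Krzakala and Ricci-Tersenghi found $0.715$, followed by a mixed phase~\cite{CKR}. Migliorini and Saad~\cite{MS} found instead a value near $0.75$, and questioned whether the mixed phase has positive width. In the same work they observed, for low density parity check codes, that RSB tends to remove the reentrance of RS transition lines. This raises the question of how much reentrance is left in the exact solution.

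For Ising spins a vertical boundary has been established in the fully connected case. Pei~\cite{Pei} proved Toulouse's prediction~\cite{Toulouse} for the Sherrington--Kirkpatrick model at positive temperature, using Lopatto's analysis of the Parisi measure~\cite{Lopatto}. These proofs rest on the Parisi differential equation, which is not available at finite connectivity. The M\'ezard--Parisi formula is now a theorem for the diluted models of the Panchenko--Talagrand class~\cite{MPformula}, but that class excludes a ferromagnetic bias.

In this paper we locate the boundary exactly for every even $C\ge4$, at the multicritical temperature and all lower ones, including the ground state. We find no reentrance. We also show that, below the multicritical temperature, the RS theory fails on an interval beyond the boundary. Throughout, the SG phase is the region in which the free energy does not depend on the bias. After a gauge transformation, the model describes the decoding of a Sourlas code with two-bit checks at a mismatched temperature~\cite{Sourlas}. In that language, the value of the maximum likelihood distinguishes a noisy codeword from pure noise right up to the Kesten--Stigum threshold.

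The main tool is a Fourier representation of the site term of the cavity free energy, valid under arbitrary RSB. For even $C$ it gives a definite sign to all derivatives of even order. We use it first to prove that the unbiased SG is marginally stable. We use it again to compare the biased model with one in which the signs around a vertex are correlated, and for which marginality can be turned into a gain in free energy.

Several ingredients come from earlier work. The variational framework is a version of the interpolation and cavity schemes of~\cite{FL,ASS,Panchenko,CP}, combined with stochastic stability~\cite{AC}. We also use Ruelle's point process~\cite{Ruelle}, fractional moments of the partition function~\cite{Kondor} and a pinning argument~\cite{Montanari}. Playing a convexity property against stability conditions at the two ends of an interval is the strategy of~\cite{Lopatto,Pei}, although our convexity property and its proof are different.

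Section~\ref{sec:model} introduces the model and states the results. Section~\ref{sec:cavity} develops the cavity theory. In section~\ref{sec:RSB} we prove marginal stability and the two theorems, and section~\ref{sec:disc} lists what remains open. Two lemmas are proved in the appendices.

\section{The Model}\label{sec:model}

\subsection{The Bethe SG}

Let $C\ge4$ be even, and put $k=C-1$ and $d=C/2$. Take $N$ vertices with $C$ half-edges each, and match the half-edges uniformly at random. The couplings $J_{ij}=\pm1$ are independent with mean $\rho\in[0,1]$. For a function $g$ on a finite set, write $\smax g=\beta^{-1}\log\sum e^{\beta g}$, and $\smax g=\max g$ if $\beta=\infty$. We study
\begin{equation}
{\cal F}=\smax_{\sigma\in\{\pm1\}^N}\sum_{\langle ij\rangle}J_{ij}\sigma_i\sigma_j,\qquad F_N(\rho)=\frac1N\,\E{\cal F}.
\end{equation}
Thus $-F_N$ is the free energy per spin, or the ground state energy per spin when $\beta=\infty$. The multicritical point is given by
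\[
\rho_c=\tanh\beta_c=1/\sqrt k .
\]
Changing a coupling or switching two edges changes $\cal F$ by a bounded amount. Hence $\cal F$ satisfies Azuma's inequality, and $F_N$ is Lipschitz in $\rho$ uniformly in $N$.

Let $u(h)=\beta^{-1}\tanh^{-1}(\tanh\beta\tanh\beta h)$, with its limit at $\beta=\infty$. An \emph{RS solution} is a law $\pi$ such that $\sum_{i=1}^kJ_iu(h_i)$ has law $\pi$ when the $h_i$ are independent with law $\pi$. Its value is
\begin{equation}
\Phi_{\rm RS}(\rho,\pi)=\E\smax_{\sigma_0,\dots,\sigma_C}\sum_{i=1}^C(J_i\sigma_0+h_i)\sigma_i-d\,\E\smax_{\sigma_1,\sigma_2}(J\sigma_1\sigma_2+h_1\sigma_1+h_2\sigma_2).
\end{equation}

\subsection{The Phase Diagram}

\begin{theorem}\label{thm:main}
Let $C\ge4$ be even and $\beta_c\le\beta\le\infty$. Then $F_0=\lim_NF_N(0)$ exists, and
\[
\lim_{N\to\infty}F_N(\rho)=F_0\quad\mbox{for }0\le\rho\le\rho_c,\qquad\liminf_{N\to\infty}F_N(\rho)>F_0\quad\mbox{for }\rho_c<\rho\le1 .
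\]
\end{theorem}

\begin{theorem}\label{thm:mixed}
Let $C\ge4$ be even and $\beta_c<\beta\le\infty$. There is $\rho_1>\rho_c$ such that, for every $\rho\in(\rho_c,\rho_1)$ and every RS solution $\pi$ at that bias,
\[
F_0<\liminf_NF_N(\rho)\le\limsup_NF_N(\rho)<\Phi_{\rm RS}(\rho,\pi).
\]
\end{theorem}

The substance of Theorem~\ref{thm:main} is the strict inequality. The range $\rho\le\rho_c$ follows from a standard second moment argument, as in~\cite{MNS}. A uniform random gauge transformation leaves $\cal F$ unchanged. It gives the couplings the density $\E_\tau\prod(1+\rho J_{ij}\tau_i\tau_j)$ with respect to fair signs. Given the graph, the second moment of this density is the sum of $\rho^{2|A|}$ over edge sets $A$ with all degrees even, so it is at most $\exp\sum_{\rm cycles}\rho^{2\,{\rm length}}$. There are at most $CNk^{l-1}$ cycles of length $l$, and $o(N)$ in probability for each fixed $l$. For $k\rho^2<1$ the second moment is therefore $e^{o(N)}$. The Cauchy--Schwarz and Azuma inequalities give $F_N(\rho)-F_N(0)\to0$, and continuity covers $\rho=\rho_c$.

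Below, $c$ denotes constants that may change from line to line. They depend only on $C$, $\beta$ and quantities declared fixed.

\section{Cavity Theory}\label{sec:cavity}

\subsection{Hosts}

We describe a large system by its response to local perturbations. Take finitely many types of spin variables, called \emph{legs}, with countably many legs of each type. A \emph{test function} is a real function of finitely many legs. It may be specified with the help of extra spins, which are eliminated by $\smax$.

A \emph{state} is a functional $V$ on test functions with the following property. For each finite set $I$ of legs there is $e_I:\{\pm1\}^I\to[-\infty,0]$, with $\smax e_I=0$, such that $V(\Gamma)=\smax(e_I+\Gamma)$ for all $\Gamma$ on $I$. If the legs are spins of a finite system, $V(\Gamma)$ is the change in $\cal F$ caused by adding $\Gamma$. States form a compact metrizable space under pointwise convergence. \emph{Adding} $\Lambda$ to $V$ gives the state $\Gamma\mapsto V(\Lambda+\Gamma)-V(\Lambda)$.

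A random state is \emph{exchangeable} if its law is invariant under permutations of the legs of each type. It is a \emph{host} if, in addition, $\psi(\Gamma)=\E V(\Gamma)$ satisfies
\begin{equation}\label{add}
\psi(\Gamma+\Lambda)=\psi(\Gamma)+\psi(\Lambda)\quad\mbox{whenever $\Gamma$ and $\Lambda$ have disjoint legs.}
\end{equation}
An \emph{extension} of a host is a host with more types and the same $\psi$ on the old test functions.

Fix a sequence $\Gamma_1,\Gamma_2,\dots$ that is dense among the test functions on each finite set of legs. To \emph{saturate} a random state at size $L$, add for each $j\le L$ a uniform random number in $\{0,\dots,L-1\}$ of copies of $\Gamma_j$. All copies use fresh legs, which are then discarded.

\begin{lemma}\label{lem:host}
(a) Every limit as $L\to\infty$ of saturated exchangeable random states is a host.

(b) Any two hosts have a common extension.

(c) Let $0<y<\beta$, and let $V$ be an exchangeable random state for which $K(\Gamma)=\E e^{yV(\Gamma)}$ is multiplicative over disjoint sets of legs. Then there is a host with $\psi=y^{-1}\log K$.
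\end{lemma}

\pf (a) One more copy of $\Gamma_j$ changes the law by at most $1/L$ in total variation. So $\psi(\Gamma_j+\Lambda)-\psi(\Gamma_j)=\psi(\Lambda)+O(1/L)$.

(b) Take the two hosts independent, add their functions $e_I$, and saturate. Given the second host, eliminating its legs turns any test function into one of the first host. By (\ref{add}), adding this function does not change $\psi$ on other legs of the first host. The same holds with the two hosts exchanged.

(c) Let $(g_a)$ be a Poisson process of intensity $e^{-yg}dg$, and let $V_a$ be independent copies of $V$. Use the state $\smax_a(g_a+V_a(\Gamma))-\smax_ag_a$. The points $g_a+V_a(\Gamma)$ form the same process shifted by $y^{-1}\log K(\Gamma)$. \done

\subsection{Messages}

A \emph{branch} is a test function together with a root, which is plus or minus one of its legs or extra spins. Each use of a branch is on fresh legs. A \emph{message} is a finitely supported probability law on branches. A \emph{vector} is a real combination of branches with total mass zero. All operations below are extended multilinearly.

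Reversing the sign of the root is written $x\mapsto\bar x$. The even and odd parts of $x$ are $x_e=(x+\bar x)/2$ and $x_o=(x-\bar x)/2$, and we put $x_\theta=x_e+\theta x_o$. Joining two roots by a unit ferromagnetic bond is written $x\bond x'$. Joining the roots of $x_1,\dots,x_j$ by such bonds to a new spin, which becomes the root, gives the star $[x_1,\dots,x_j]$. An exponent inside a list denotes repetition. The bond and site terms are
\[
B(x,x')=\psi(x\bond x')-\psi(x)-\psi(x'),\qquad S(x_1,\dots,x_j)=\psi([x_1,\dots,x_j])-\sum_i\psi(x_i).
\]
Then $|B|\le1$ on messages. For a vector $v$ we have $B(v,[x_1,\dots,x_j])=S(v,x_1,\dots,x_j)$.

\begin{lemma}\label{lem:pos}
(a) Let $V$ be a state, $\sigma_1,\dots,\sigma_n$ legs, $J>0$ and $0<y<\beta$. The matrices $V(-J\sigma_i\sigma_j)$ and $e^{yV(-J\sigma_i\sigma_j)}$ are each a constant, independent of $V$, minus a positive semidefinite matrix.

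(b) In every host, $\langle v,v'\rangle=-B(v,\bar v')$ is a positive semidefinite form on vectors.

(c) In every host there are a measure $w$ and functions $\hat x$, linear in $x$, such that for messages $|\hat x|\le1$ and
\begin{equation}\label{fourier}
S(x_1,\dots,x_j)=S(\emptyset)+\sum_iq(x_i)+\int\Big(1-\re\prod_i\hat x_i\Big)dw .
\end{equation}
Here $q$ is linear and $q(\bar x)=q(x)\ge0$. Reversing the root conjugates $\hat x$.
\end{lemma}

\pf (a) For finite $\beta$, $e^{\beta V(-J\sigma_i\sigma_j)}=\cosh(\beta J)\,(1-\tanh(\beta J)c_{ij})$, where $c_{ij}$ is the correlation matrix of the legs. All nonconstant Taylor coefficients of $\log(1-z)$ and $(1-z)^{y/\beta}$ are negative, so Schur's product theorem applies. For $\beta=\infty$, take the limit with $e_I$ fixed.

(b) Add $n$ copies of each branch of $v$ to the host and apply (a) to their roots. By (\ref{add}), an off-diagonal entry has expectation $B(x,\bar x')$. The diagonal is negligible as $n\to\infty$.

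(c) Finite multisets of branches form a commutative semigroup, with root reversal as involution. Apply the argument of (b) to stars joined by the bond $-J(1+\sigma\sigma')$, and let $J\to\infty$. This shows that $S$ is negative definite on the semigroup. Also $0\le S(x_1,\dots,x_j)-S(\emptyset)\le j$.

We now use the L\'evy--Khintchine formula~\cite[Theorem 4.3.19]{BCR}. It states that a real negative definite function that is bounded below is the sum of its value at the neutral element, a nonnegative quadratic form, and an integral of $1-\re\chi$ over bounded semicharacters $\chi$. The quadratic form is additive here, because it grows at most linearly. \done

Even and odd vectors are orthogonal, and $B(v,v)=\|v_o\|^2-\|v_e\|^2$. We write $x\equiv x'$ when $\|x-x'\|=0$. By Cauchy--Schwarz, equivalent messages can be exchanged in any inner product.

\subsection{The Interpolation Method}

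Fix a host and a message $Y$ in it. We use the following family of models.
\begin{itemize}
\item There are $n$ vertices. At each one, signs $\epsilon_1,\dots,\epsilon_C$ are drawn from an exchangeable \emph{sign law} $\nu$. Half-edge $i$ carries $\epsilon_i$ times the spin of the vertex.
\item A uniform set of $h=sCn$ half-edges is \emph{attached}, by unit bonds, to independent branches drawn from $Y_\gamma$.
\item The other half-edges are matched uniformly, with independent couplings $\pm1$ of mean $\theta$.
\end{itemize}
Let $A$ be the mean of $\psi$ of the whole system, minus the values $\psi$ of the attached branches. It is Lipschitz in $(n,h)$. When $h=0$, $\theta=1$ and the signs are independent with mean $\sqrt\rho$, we have $A=nF_n(\rho)$.

Write $\epsilon z$ for $z$ or $\bar z$, according to the sign $\epsilon$. Put $S_\nu(z)=\E\,S(\epsilon_1z,\dots,\epsilon_Cz)$ and $T_\nu z=\E\,\epsilon_1[\epsilon_2z,\dots,\epsilon_Cz]$.

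\begin{lemma}\label{lem:inc}
Let $n$ be of order $N$, with $s$ bounded away from $1$. After changing $A$ by $o(N)$, the following holds uniformly in the parameters. There is a message $x$, in some extension of the host, such that $x\equiv T_\nu z$ for $z=(1-s)x_\theta+sY_\gamma$, and up to errors $o(1)$
\begin{gather}
\partial_hA=B(x,Y_\gamma)-\tfrac12B(x,x_\theta),\qquad(\partial_n+Cs\,\partial_h)A=S_\nu(z)-d(1-s)B(x,x_\theta),\label{inc1}\\
n^{-1}\partial_\theta A=d(1-s)\|x_o\|^2,\qquad n^{-1}\partial_\gamma A=Cs\langle x_o,Y_o\rangle,\qquad n^{-1}\partial_{\nu'-\nu}A=S_{\nu'}(z)-S_\nu(z).\label{inc2}
\end{gather}
Here $\partial_n$ and $\partial_h$ denote unit increments.
\end{lemma}

\pf Use a partial matching with $e$ bonds, where $e$ is about $\sqrt N$ less than $(Cn-h)/2$. Shift $n$, $h$ and $e$ by independent uniform integers in $[0,L)$. Take independent uniform free half-edges as legs of a new type, and saturate at size $L$. If $L\to\infty$ slowly, all this changes $A$ by $o(N)$.

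By compactness it suffices to treat a sequence of parameters along which the random state converges. The limit is a host. It extends the given one by the argument for Lemma~\ref{lem:host}(b), and bounded changes of $(n,h,e)$ do not affect it. Let $x$ be a leg of the new type.

Deleting a uniform bond leaves the model with $e-1$ bonds, together with two uniform free half-edges of that model. So a bond contributes $B(x,x_\theta)$. Likewise an attachment contributes $B(x,Y_\gamma)$. With probability $1-o(1)$ a given vertex has no loop and no free half-edge, and its half-edges are attached asymptotically independently with probability $s$. Deleting it shows that a vertex, together with its bonds and attachments, contributes $S_\nu(z)$. In these couplings the saturating functions have to be moved only with probability $o(1)$. This gives (\ref{inc1}) and (\ref{inc2}).

Finally, delete the vertex of a uniform free half-edge. This gives $B(v,x)=B(v,T_\nu z)$ for every vector $v$. \done

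Consequently, any inequality between these derivatives that holds in all extensions can be integrated along a macroscopic curve, with an error $o(N)$. We omit such errors from the notation.

\subsection{The Unbiased Solution}

For an even message $z$, put
\[
\Phi(z)=S(z^C)-dB(z,z),\qquad Tz=[z^k].
\]
Take fair signs, $\theta=1$ and an even $Y$. By (\ref{inc1}), the function $A-\frac h2B(Y,Y)$ has $h$-derivative $\frac12\|x-Y\|^2\ge0$. At $s=1$ it equals $n\Phi(Y)$. So $\limsup F_N(0)\le\Phi(Y)$. On the other hand, at $h=0$ we have $\partial_nA=\Phi(x_e)$. It follows that $F_0$ exists and
\begin{equation}\label{var}
F_0=\min\Phi(z),
\end{equation}
the minimum being over all hosts and even messages. It is attained in a limit of the hosts generated by the legs $x$.

Fix a minimizer $P$ and its host. In any extension, define $Wv=[v,P^{k-1}]$. This operator propagates a perturbation through one vertex. It is symmetric, it commutes with root reversal, and
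\begin{equation}\label{W}
\langle v,Wv\rangle=\int\hat P^{k-1}|\hat v|^2dw\ge0,
\end{equation}
because $\hat P$ is real and $k-1$ is even.

\begin{lemma}\label{lem:min}
Let $z$ be an even message in any extension, and put $\xi(z)=\Phi(z)-F_0$.

(a) $d\|Tz-z\|^2\le\xi(z)$. In particular $TP\equiv P$.

(b) $\int(\hat z-\hat P)^Cdw\le c\,(\xi(z)+\|Tz-z\|)$.

(c) For every $\eta>0$ there is $c_\eta$, independent of the extension, such that $\|z-P\|^2\le\eta+c_\eta\xi(z)$.

(d) $\int|\hat v|^2dw\le\|v\|^2$ for every vector $v$, and so $\|W\|\le1$. On even vectors $\|W\|\le1/k$.
\end{lemma}

\pf (a) Let $v=Tz-z$. The function $r\mapsto\Phi(z+rv)$ has derivative $-C\|v\|^2$ at $0$. By (\ref{fourier}) its second derivative is
\[
C\|v\|^2-Ck\int\hat v^2(\hat z+r\hat v)^{k-1}dw\le C\|v\|^2 .
\]
Now apply (\ref{var}) at $r=1$.

(b) Let $\delta=z-P$ and $\zeta(r)=\xi(P+r\delta)$. Then $\zeta(0)=\zeta'(0)=0$, $\zeta''(0)\ge0$ and $|\zeta'(1)|\le2C\|Tz-z\|$. Taylor's formula gives
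\[
3\zeta(1)-\zeta'(1)=\tfrac12\zeta''(0)-\tfrac12\int_0^1r(1-r)^2\zeta''''(r)\,dr .
\]
Here $-\zeta''''(r)$ is a positive multiple of $\int\hat\delta^4(\hat P+r\hat\delta)^{C-4}dw$. Since $C-4$ is even, $\int_0^1r(1-r)^2(\hat P+r\hat\delta)^{C-4}dr$ is at least a positive constant times $\hat\delta^{C-4}$.

(c) We have
\[
\|\delta\|^2=\langle\delta,z-Tz\rangle+\int\hat\delta(\hat z^k-\hat P^k)dw\le2\|Tz-z\|+k\int\hat\delta^2dw .
\]
Formula (\ref{fourier}) with $j=1$ gives $\int|\hat\delta|dw\le2$. Combine this with (a) and (b).

(d) The map $Uv=[v]$ is symmetric, and $\langle v,Uv\rangle=\int|\hat v|^2dw$. The norms $\|U^jv\|$ are bounded in $j$. They are log-convex by Cauchy--Schwarz, so they do not increase. This proves the first claim.

For an even message $x$ and $v=x-P$, the inequality $\zeta''(0)\ge0$ reads $k\langle v,Wv\rangle\le\|v\|^2$. It also applies to $W^jv\equiv W^jx-P$. The Rayleigh quotients of $W^jv$ tend to the top of the spectral measure of $v$, so this measure lies in $[0,1/k]$. Such $v$ span the even vectors. \done

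\section{Replica Symmetry Breaking}\label{sec:RSB}

\subsection{Marginal Stability}

\begin{proposition}\label{prop:marg}
Let $\beta\ge\beta_c$, $\lambda<1/\sqrt k$ and $\eta>0$. In some extension there is a message $X$ whose odd part $v$ satisfies
\[
\langle v,Wv\rangle>\lambda\|v\|^2,\qquad\|X_e-P\|\le\eta\|v\| .
\]
\end{proposition}

The proof uses the fractional moments of the unbiased model,
\[
f(y)=\limsup_NN^{-1}\log\E e^{y{\cal F}},\qquad\Delta(y)=f(y)/y-F_0 .
\]
The function $f$ is convex and Lipschitz, and Azuma's inequality gives $0\le\Delta(y)\le cy$. We will show that strict stability would force $\Delta$ to vanish. Put
\[
g(m)=(1-m)\log(1-m)+m=\sum_{j\ge2}\frac{m^j}{j(j-1)} .
\]
The next lemma is proved in Appendix A.

\begin{lemma}\label{lem:tilt}
Fix a finite $y_0\le\beta$. Let $y\in(0,y_0)$ be a point where $f$ is differentiable. There are a random probability density $\alpha$ on $[0,1]$ and random positive semidefinite kernels $M,M'$ on $[0,1]^2$, bounded by $1$, with the following properties. Write $I(M)=\iint g(M)\,\alpha\otimes\alpha$.

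(a) $y^2\Delta'(y)\le c\,\E I(M)$, with $c$ independent of $y$.

(b) Almost surely $I(M)\le kI(M')$.

(c) Almost surely, for every $\varepsilon\in(0,1)$ and every finite partition of $[0,1]$ into intervals, there is a host with an even message $Q$ and one message $x_a$ for each interval. They satisfy $TQ\equiv Q$, $\Phi(Q)=F_0+\Delta(y)$ and, with $v_a=x_a-Q$,
\[
yB(v_a,\bar v_b)=\log(1-\varepsilon^2M_{ab}),\qquad yS(v_a,\bar v_b,Q^{k-1})=\log(1-\varepsilon^2M'_{ab}).
\]
Here $M_{ab}$ and $M'_{ab}$ are the $\alpha$-averages of the kernels over pairs of intervals.
\end{lemma}

\noindent\emph{Proof of Proposition~\ref{prop:marg}.} We may assume $\lambda>1/k$. Suppose first that $\|W\|\le\lambda$ in every extension, and fix $\lambda<\lambda_1<1/\sqrt k$.

Take a common extension of the host of $P$ and a host from Lemma~\ref{lem:tilt}(c). Lemma~\ref{lem:min}(b) gives $\int(\hat Q-\hat P)^Cdw\le c\Delta$. Pointwise,
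\[
\hat Q^{k-1}\le\hat P^{k-1}+(\lambda_1-\lambda)+c(\hat Q-\hat P)^C .
\]
Multiply by $|\hat v|^2$, where $v$ is any real combination of the $v_a$, and integrate. Using (\ref{W}), Lemma~\ref{lem:min}(d) and $|\hat v_a|\le2$, we obtain
\[
0\preceq\varepsilon^2M'\preceq-\log(1-\varepsilon^2M')\preceq-\lambda_1\log(1-\varepsilon^2M)+{\sf R},\qquad|{\sf R}_{ab}|\le cy\Delta .
\]
Functions act entrywise here, and $\preceq$ is the positive semidefinite order.

Divided by $\varepsilon^2$, the last matrix has entries $\lambda_1M_{ab}+O(\varepsilon^2|M_{ab}|+y\Delta/\varepsilon^2)$. These lie in $[-3/4,3/4]$ when $\varepsilon$ and $y\Delta/\varepsilon^2$ are small. By Schur's theorem, $g$ preserves the order between positive semidefinite matrices. The same theorem gives $I(\lambda_1M)\le\lambda_1^2I(M)$ and $\iint M^2\alpha\otimes\alpha\le2I(M)$. Refining the partition, we get
\[
I(M')\le(\lambda_1^2+c\varepsilon^2)I(M)+c_\varepsilon\,y\Delta\sqrt{I(M)}+c_\varepsilon(y\Delta)^2 .
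\]
Fix $\varepsilon$ with $k(\lambda_1^2+c\varepsilon^2)<1$. Lemma~\ref{lem:tilt}(b) then gives $I(M)\le cy^2\Delta^2$. By Lemma~\ref{lem:tilt}(a), $\Delta'\le c\Delta^2$ almost everywhere, as long as $\Delta$ is small. Since $\Delta(0+)=0$, it follows that $\Delta=0$ on $(0,\beta)$.

This is impossible. If $\beta=\infty$, the event that all couplings are positive shows that $f(y)/y\to d$ as $y\to\infty$. But the first moment bound gives $F_0<d$. If $\beta<\infty$, letting $y\uparrow\beta$ gives $F_0=\beta^{-1}(\log2+d\log\cosh\beta)$, which is the value of $\Phi$ at a single free spin. By Lemma~\ref{lem:min}(c), $P$ is equivalent to that spin, so $W$ just adds one bond. For the difference of two single spins in small opposite fields, the Rayleigh quotient then tends to $\tanh\beta\ge1/\sqrt k>\lambda$.

Hence $\|W\|>\lambda$ in some extension. By Lemma~\ref{lem:min}(d) there is a message $x$ whose odd part has spectral mass above $\lambda$. Put $X=W^jx$. The odd part of $X$ has norm at least a positive multiple of $\lambda^j$, and its Rayleigh quotient exceeds $\lambda$ for large $j$. Meanwhile $\|X_e-P\|\le2k^{-j}$. A large $j$ finishes the proof. \done

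\subsection{The Vertical Boundary}

Proposition~\ref{prop:marg} suggests an instability as soon as $\rho\sqrt k>1$. Interpolation does not give this directly, because its even error term has the wrong sign for a lower bound. We control that term by first changing the sign law.

For a sign law $\nu$, let $\mu_{2j}=\E\,\epsilon_1\cdots\epsilon_{2j}$ and
\[
D_\nu(a,b)=\E\re\prod_{j=1}^C(a+i\epsilon_jb)=\sum_j(-1)^j\mu_{2j}\binom C{2j}a^{C-2j}b^{2j}.
\]
If $\hat z=a+ib$, then (\ref{fourier}) gives
\begin{equation}\label{Snu}
S_\nu(z)-S(z_e^C)=\int\big(a^C-D_\nu(a,b)\big)dw .
\end{equation}
The following elementary lemma is proved in Appendix B.

\begin{lemma}\label{lem:law}
For every even $C\ge4$ and every $\rho>\rho_c$ close enough to $\rho_c$, there is a sign law $\nu$ with $\mu_2=\rho$ such that, for all real $a$ and $b$,
\begin{gather}
D_\nu(a,b)\ge\re(a+i\sqrt\rho\,b)^C,\label{dom}\\
a^C-D_\nu(a,b)+\tfrac12b\,\partial_bD_\nu(a,b)\ge0 .\label{star}
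\end{gather}
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{thm:main}.} Only the strict inequality remains. Take all signs positive and $\theta=\rho$ in (\ref{inc2}). This shows that $F_N$ is nondecreasing in $\rho$ up to $o(1)$, so we may assume that Lemma~\ref{lem:law} applies.

Move linearly from independent signs of mean $\sqrt\rho$ to $\nu$. By (\ref{inc2}), (\ref{Snu}) and (\ref{dom}), this can only decrease $A$. It therefore suffices to treat the sign law $\nu$.

Choose $\lambda<1/\sqrt k$ and $s_0\in(0,1/2)$ such that
\[
m:=k\rho\lambda-\frac1{1-s_0}>0 .
\]
Take $X$ and $v$ from Proposition~\ref{prop:marg}, with $\|X_e-P\|^2\le ms_0\|v\|^2/256$. For a small $\varepsilon>0$, put
\[
Y=P+\varepsilon(X-P),\qquad a_0=ms_0\varepsilon^2\|v\|^2,\qquad\tilde A=A-\tfrac h2B(Y_e,Y_e)-nF_0 .
\]
We must show that $\tilde A(N,0)$, at $\theta=1$, is at least a positive multiple of $N$.

\emph{Step 1: an odd source produces a gain.} Let $s=s_0$, $\theta=0$ and $\gamma=1$. Then $z_o=s_0\varepsilon v$. By (\ref{inc1}) and (\ref{Snu}),
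\begin{align*}
(\partial_n+Cs\,\partial_h)\tilde A&=\xi(z_e)+ds_0(1-s_0)\|x_e-Y_e\|^2+S_\nu(z)-S(z_e^C)\\
&\ge\xi(z_e)+dk\rho s_0^2\varepsilon^2\int\hat z_e^{\,k-1}|\hat v|^2dw-c\varepsilon^4 .
\end{align*}
By Lemma~\ref{lem:min}(d), the integral is at least $\lambda\|v\|^2-k\|z_e-P\|\|v\|$. By Lemma~\ref{lem:min}(c), $\|z_e-P\|$ is at most an arbitrarily small constant plus a multiple of $\xi(z_e)$. For small $\varepsilon$ that multiple is absorbed by the first term. We can thus fix $\varepsilon$ so that, in every extension, the derivative is at least $ds_0^2\varepsilon^2\|v\|^2(k\rho\lambda-m/2)$. Integrating along the ray $s=s_0$ shows that $\tilde A$ is at least $n$ times this quantity.

\emph{Step 2: the bias can replace the source.} Keep $n$ and $h$ fixed, and put $\theta=1-\gamma$. By (\ref{inc2}),
\[
\frac1n\frac{d\tilde A}{d\gamma}=-d(1-s_0)\|x_o\|^2+2ds_0\varepsilon\langle x_o,v\rangle\le\frac{ds_0^2\varepsilon^2\|v\|^2}{1-s_0}.
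\]
From now on $\theta=1$ and $\gamma=0$. Steps 1 and 2 give
\begin{equation}\label{lower}
\tilde A(n,h)\ge a_0h/4\qquad\mbox{when }s=s_0 .
\end{equation}

\emph{Step 3: two differential inequalities.} Formula (\ref{inc1}) gives
\begin{align}
\partial_h\tilde A&=\tfrac12\|x_e-Y_e\|^2-\tfrac12\|x_o\|^2,\label{dh}\\
{\cal D}\tilde A:=(\partial_n+Cs^2\partial_h)\tilde A&=\xi(z_e)+S_\nu(z)-S(z_e^C)-d\|z_o\|^2 .\nonumber
\end{align}
Now $z_o=(1-s)x_o$. Testing the equation $x\equiv T_\nu z$ against $z_o$ yields
\[
\|z_o\|^2\le\langle z_o,x_o\rangle=\frac1C\frac{d}{dr}S_\nu(z_e+rz_o)\Big|_{r=1}=-\frac1C\int b\,\partial_bD_\nu(a,b)\,dw .
\]
By (\ref{Snu}) and (\ref{star}), it follows that
\begin{equation}\label{char}
{\cal D}\tilde A\ge\xi(z_e)\ge0 .
\end{equation}
Next, $z_e-Y_e=(1-s)(x_e-Y_e)$. For $s\le1/2$, (\ref{dh}) is therefore at most $4\|z_e-P\|^2+4\|Y_e-P\|^2$. The second term is at most $a_0/64$. By Lemma~\ref{lem:min}(c) and (\ref{char}), there is a constant $c_1$ such that
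\begin{equation}\label{start}
(\partial_h-c_1{\cal D})\tilde A\le a_0/32 .
\end{equation}

\emph{Step 4: removing the attachments.} Start from $(n,h)=(N,0)$ and follow the vector field in (\ref{start}) for a time proportional to $N$. Take the time so short that $n\ge N/2$, $s<s_0$, and $h$ grows with speed at least $1/2$. We reach a point with
\[
\tilde A(n_1,h_1)\le\tilde A(N,0)+a_0h_1/16 .
\]
From there follow $-\cal D$. Along this field $n$ decreases, $s$ increases towards $1$, and $h/(1-s)$ is constant. By (\ref{char}), $\tilde A$ does not increase. We reach $s=s_0$ at a point $(n_0,h_0)$ with $h_0\ge h_1/2$. Comparing with (\ref{lower}),
\[
\tilde A(N,0)\ge a_0h_0/4-a_0h_1/16\ge a_0h_1/16 .
\]
Since $h_1/N$ is a positive constant, the theorem follows. \done

\subsection{The Mixed Phase}

\noindent\emph{Proof of Theorem~\ref{thm:mixed}.} RS solutions are supported in $[-k,k]$. The pairs $(\rho,\pi)$ therefore form a compact set, on which $\Phi_{\rm RS}$ is continuous. By Theorem~\ref{thm:main} and the Lipschitz bound on $F_N$, it suffices to prove $\Phi_{\rm RS}(\rho_c,\pi)>F_0$ for every RS solution at $\rho_c$.

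Such a solution is symmetric. To see this, broadcast spins $\tau$ down the $k$-ary tree with correlation $\rho_c$ across each edge. Give each leaf the field $\tau h$, with independent $h$ of law $\pi$, and give each other vertex the sum of $u$ over the fields of its children. The field at the root has law $\pi$ or its reflection, according to the spin of the root. But for $k\rho^2\le1$, the total variation distance between the two conditional laws of the leaves tends to zero with the depth~\cite{BRZ}.

Suppose $\pi=\delta_0$. Its value is $\Phi$ of a free spin. If that spin were a minimizer, Lemma~\ref{lem:min}(d) would apply to it. Consider the even vector obtained by giving the spin a small symmetric random field. Its Rayleigh quotient tends to $\tanh^2\beta>1/k$, a contradiction.

For $\pi\ne\delta_0$ we use the factorized one-step ansatz~\cite{GL,MP}. Let the legs be independent spins in fields of law $\pi$. Let ${\sf S}(h_1,\dots,h_C)$ and ${\sf B}(h_1,h_2)$ be the site and bond terms at given fields. By Lemma~\ref{lem:host}(c) and (\ref{var}),
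\[
F_0\le\frac1y\log\E e^{y{\sf S}}-\frac dy\log\E e^{y{\sf B}}=\Phi_{\rm RS}+\frac y2\big({\rm Var}\,{\sf S}-d\,{\rm Var}\,{\sf B}\big)+O(y^2).
\]
Let $V_I$, for nonempty $I\subset\{1,\dots,C\}$, be the variances in the Hoeffding decomposition of $\sf S$. The difference ${\sf S}-{\sf B}(h_1,\sum_{i\ge2}u(h_i))$ does not depend on $h_1$. The RS equation then gives ${\rm Var}\,{\sf B}=V_{\{1\}}+\sum_{I\ni1}V_I$, whence
\[
{\rm Var}\,{\sf S}-d\,{\rm Var}\,{\sf B}=-\sum_{|I|\ge3}(|I|/2-1)V_I .
\]
It remains to see that $V_{\{1,\dots,C\}}>0$. Up to terms in one variable, ${\sf S}=\smax_\sigma\sigma\sum_iu(h_i)$. Moreover $\smax_\sigma\sigma t$ is a constant plus $\int_0^\infty(1-\cos\omega t)w_0(\omega)d\omega$, with $w_0>0$. Take $h\ne0$ in the support of $\pi$. The mixed difference of $\sf S$ over $h_i=\pm h$ is $-\int(2i\sin\omega u(h))^Cw_0\,d\omega$, which is nonzero. \done

\section{Conclusions and Future Perspectives}\label{sec:disc}

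For even connectivity, the SG phase of the Bethe lattice ends exactly at $\rho=1/\sqrt{C-1}$, at all temperatures up to the multicritical one. Below that temperature, the RS theory continues to fail on an interval beyond this line. The reentrance of the RS boundary is thus an artifact of the approximation.

Two questions remain open. The first concerns the order parameter. By (\ref{inc2}), the growth of $F_N$ with $\rho$ measures the odd part of the cavity message, which is the asymmetry used in~\cite{CKR} to identify the magnetized phases. We have not shown that this asymmetry appears in the first moment, that is, in the magnetization. The second question concerns odd connectivity, including the case $C=3$ of the numerical values quoted in the introduction. There $\hat P^{k-1}$ can be negative, and the sign conditions used above are lost.

\section*{Appendix A - The Tilted Ensemble}

We prove Lemma~\ref{lem:tilt}. The idea is to tilt the law of the graph by $e^{y{\cal F}}$, observe part of the graph, and measure how much this reveals about the rest.

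\emph{1. The ensemble.} Take $n$ vertices with fair signs on the half-edges, and match all but $\ell$ half-edges uniformly by unit bonds. For each $j\le L$, add copies of $\Gamma_j$ on independent uniform free half-edges, at the points of a Poisson process of rate $L$ on the time interval $[0,1]$. Call this the null law.

Let $N$ run through a sequence that realizes the upper limit $f=f(y)$. Mix the null laws over $N/2\le n\le2N$ and even $\ell\in[\sqrt N/2,2\sqrt N]$, with weight
\[
e^{y{\cal F}-{\cal U}},\qquad{\cal U}=fn+\eta_N|n-N|+N^{-1/4}(\ell-\sqrt N)^2 .
\]
We let $N\to\infty$ and then $L\to\infty$, along subsequences.

Up to $O_L(1)$, the logarithm of the null mean of $e^{y{\cal F}}$ is a Lipschitz function of $\ell$ that agrees at $\ell=0$ with its value in the original model. If $\eta_N\to0$ slowly, the total weight is therefore $e^{o(N)}$. With probability tending to one, $n/N\to1$ and $b=\partial_\ell{\cal U}$ is bounded. Markov's inequality at parameters $y'\uparrow y$ also gives ${\cal F}\ge(f'(y)-o(1))N$. A switching changes the weight by a bounded factor. So, with probability tending to one, a bounded neighbourhood of a uniform free half-edge is a tree that contains no other free half-edge.

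\emph{2. Partial observation.} Give each half-edge an independent uniform clock in $[0,1]$. When it rings, we observe the sign of the half-edge, and either its partner with its sign or the fact that it is free. Let $\cal R$ consist of $n$, $\ell$, the observations up to time $r$, and the added functions up to time $\tau$. The times $r$ and $\tau$ are independent and uniform. Each edge is observed with probability $\omega=1-(1-r)^2$.

Take independent uniform observed free half-edges as legs, and put
\[
K(\Gamma)=\E[e^{yV(\Gamma)}\mid{\cal R}].
\]
The observed free half-edges form an independent random subset of a large set. So averaging a leg over the unobserved free half-edges gives asymptotically the same result as averaging it over the observed ones.

As a function of $\tau$, $K(\Lambda)$ is a bounded martingale. If $\Gamma_j$ has $i$ legs, a copy arrives on a given tuple of observed half-edges at rate $L\ell^{-i}K(\Gamma_j)$. The martingale then jumps to $K(\Gamma_j+\Lambda)/K(\Gamma_j)$. Its expected quadratic variation is bounded independently of $L$. In the limit, therefore,
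\begin{equation}\label{mult}
K(\Gamma+\Lambda)=K(\Gamma)K(\Lambda)\quad\mbox{on disjoint legs.}
\end{equation}

The limiting array $K$ is exchangeable. By the Aldous--Hoover theorem~\cite{Kallenberg}, we can condition on its invariant $\sigma$-field together with $r$ and $b$, so that $K(\Gamma)$ becomes a function of independent uniform variables attached to the nonempty subsets of its legs. We call the conditioned array a \emph{phase}, and the variable of a single leg its \emph{label}. Reversing the sign of one leg does not change the law of the array in a phase.

Each leg will be either \emph{marked} or \emph{blank}. All variables that involve a blank leg are integrated out. Let $\bar K(\Gamma)$ be the value with all legs blank. Let $\kappa(\Gamma)$ be the value with the given marks, divided by $\bar K(\Gamma)$. We write ${\sf u}$ for a marked leg and ${\sf p}$ for a blank one, and put $\delta={\sf u}-{\sf p}$.

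\emph{3. Deletions.} Delete a uniform observed edge, or the vertex of a leg, or a path of vertices starting there. Condition on which of the deleted edges were observed. Up to $o(1)$ in total variation, what remains is a sample of the same ensemble, reweighted by $e^{yV}$ of the deleted part and by the change of $e^{-\cal U}$. Before this reweighting, each newly freed half-edge is uniform among the observed or the unobserved free half-edges, according to the status of its edge. It thus becomes a marked or a blank leg.

By (\ref{mult}), the deleted part does not affect the array on the other legs, so it does not affect the phase. Hence its mean weight is one in almost every phase:
\begin{equation}\label{values}
\bar K({\sf p}\bond{\sf p})=e^{-2b},\qquad\bar K([{\sf p}^k])=e^{f-(k-1)b}.
\end{equation}
We also obtain a \emph{substitution rule}. In each phase, the law of the array is unchanged if one leg is replaced by a branch $x$ drawn from $[({\sf p}+\omega\delta)^k]$, the law is reweighted by $\kappa(x)$, and the values are divided by $K(x)$. Averaging over that leg shows that replacing ${\sf p}$ by $[{\sf p}^k]$ changes no $\kappa$. In particular, (\ref{values}) gives
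\begin{equation}\label{bethe}
\log\bar K([{\sf p}^C])-d\log\bar K({\sf p}\bond{\sf p})=f .
\end{equation}

\emph{4. The entropy form.} Fix a phase. A \emph{pattern} is a branch built from $\sf u$ and $\sf p$ by repeatedly joining $k$ branches. Blanking all its legs has the same effect on $\kappa$ as replacing it by $\sf p$. Put $H(\Gamma)=\E\,\kappa(\Gamma)\log\kappa(\Gamma)$, and extend $H$ multilinearly to combinations of patterns. We claim that
\begin{equation}\label{Hpos}
H(v\bond v)\ge0,\qquad H([{\bf v},{\bf v}])\ge0,
\end{equation}
where $v$ is a combination of patterns, $\bf v$ is a combination of $d$-tuples of patterns, and both have mass zero.

By sign symmetry the bond may be taken antiferromagnetic. Add many copies of all the patterns, on disjoint legs. Lemma~\ref{lem:pos}(a) and (\ref{mult}) give
\begin{equation}\label{lorentz}
\kappa(x_i\bond\bar x_j)=c_0\,\kappa(x_i)\kappa(x_j)(1-M^0_{ij}),\qquad i\ne j .
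\end{equation}
Here $M^0$ is positive semidefinite with diagonal at most $1$, and $c_0$ does not depend on the patterns. Insert this in $\E\,\kappa\log\kappa$. The terms containing $\log\kappa(x_i)$ or $\log\kappa(x_j)$ depend on one pattern only, since the other can be blanked. The term linear in $M^0$ is constant. What remains is $c_0\E\,\kappa(x_i)\kappa(x_j)g(M^0_{ij})$. This is positive semidefinite by Schur's theorem, the diagonal being negligible for many copies. For the second inequality, join two stars by the bond $-J(1+\sigma\sigma')$ and let $J\to\infty$.

Put $I=H(\delta\bond\delta)$ and $\Xi(t)=H([\delta,\delta,({\sf p}+t\delta)^{k-1}])$. The substitution rule gives
\[
H(\delta\bond{\sf u})=H(\delta\bond[({\sf p}+\omega\delta)^k]),\qquad H(\delta\bond{\sf p})=H(\delta\bond[{\sf p}^k]).
\]
The term caused by the division by $K(x)$ cancels, because $\delta$ has mass zero. Therefore
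\begin{equation}\label{area}
I=k\int_0^\omega\Xi(t)\,dt .
\end{equation}
Moreover $\Xi$ is nonnegative and convex, by (\ref{Hpos}). For the convexity, $\Xi''(t)$ is a positive multiple of $H([{\bf v},{\bf v}])$ with ${\bf v}=(\delta,\delta,({\sf p}+t\delta)^{d-2})$.

\emph{5. Stability at $t=\omega$.} Return to finite $N$, fix $\tau$, and observe two uniform free half-edges $1$ and $2$ from the start. Let $K_{12}$ be the value of $K$ on the bond between them. Let $K_1$ be its value on a bond from $1$ to a uniform free half-edge, averaged over that half-edge. Both are martingales in $r$, bounded above and away from zero.

The function $K_{12}\log(K_{12}/K_1)$ is jointly convex, so each observation increases its conditional mean. The derivative of its expectation in $r$ is $(1-r)^{-1}$ times the expected sum of these gains over the unobserved half-edges. The integral of this derivative is bounded.

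Keep only the unobserved half-edges at the $j$th vertex of an observed path from $1$. There are $k^j$ possible positions, and each qualifies with probability $\omega^{j-1}(1-\omega)$. Put ${\sf W}v=[v,({\sf p}+\omega\delta)^{k-1}]$. Apply step 3 to the path, once with the last edge observed and once with it unobserved. The limiting mean gain is $\bar K({\sf p}\bond{\sf p})\,H(\delta\bond{\sf W}^j\delta)$, which is nonnegative by (\ref{Hpos}). Hence, in almost every phase,
\[
\sum_{j\ge1}(k\omega)^jH(\delta\bond{\sf W}^j\delta)<\infty .
\]
The operator $\sf W$ is symmetric for the form $H$, and $H(\delta\bond{\sf W}\delta)=\Xi(\omega)$. If $I>0$, Cauchy--Schwarz gives $H(\delta\bond{\sf W}^j\delta)\ge I(\Xi(\omega)/I)^j$ whenever $j$ is a power of two. So $k\omega\,\Xi(\omega)\le I$. By (\ref{area}) and convexity, $I\le\frac12k\omega(\Xi(0)+\Xi(\omega))$. We conclude that
\begin{equation}\label{KS}
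I\le k\,\Xi(0).
\end{equation}

\emph{6. The kernels.} Apply (\ref{lorentz}) to single marked legs. By the Dovbysh--Sudakov theorem~\cite{SKbook}, the off-diagonal entries of an exchangeable positive semidefinite array are inner products of Hilbert space valued functions of the two labels. So $\kappa(1\bond\bar2)$ is the Minkowski product of two vectors in the closed forward light cone. Decomposing these vectors along their mean and orthogonally to it, we get
\[
\kappa(1\bond\bar2)=\alpha_1\alpha_2(1-M_{12}),\qquad\alpha_1=\kappa(1\bond{\sf p}).
\]
The kernel $M$ is positive semidefinite and bounded by $1$. It has $\alpha$-mean zero in each variable.

The same argument for the two halves of a star gives $\kappa([1,\bar2,{\sf p}^{k-1}])=\alpha_1\alpha_2(1-M'_{12})$. The density $\alpha$ is the same, by the substitution rule. Then $I=I(M)$ and $\Xi(0)=I(M')$, so (\ref{KS}) proves (b).

For (c), let legs of type $0$ have uniform labels. For an interval $\Omega_a$ of the partition, let legs of type $a$ have labels with density proportional to $1-\varepsilon+\varepsilon{\bf 1}_{\Omega_a}/\int_{\Omega_a}\alpha$. Average $K$ over all variables with these laws. The result is multiplicative, and it has the form $\E e^{yV}$ for an exchangeable random state. Lemma~\ref{lem:host}(c) turns it into a host.

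Let $Q$ be the even part of a leg of type $0$, and let $x_a$ be a leg of type $a$. The substitution rule gives $TQ\equiv Q$, and (\ref{bethe}) gives $\Phi(Q)=f/y$. The two identities in (c) follow because $M$ and $M'$ are centered.

\emph{7. The total entropy.} Let $Z_r$ be the null conditional mean of $e^{y{\cal F}}$ given $\cal R$, at time $r$. By step 1,
\[
\E\log Z_1-\E\log Z_0\ge N(yf'-f)-o(N)=Ny^2\Delta'-o(N).
\]
By the chain rule, the left side is at most $CN\int_0^1\E\,{\cal K}_r\,dr$. Here ${\cal K}_r$ is the conditional relative entropy, with respect to the null law, of the observation at a uniform unobserved half-edge. The outcome that this half-edge is free contributes $o(1)$, by switching.

Observe two uniform unobserved half-edges $1$ and $3$, with partners $2$ and $4$. Let $\cal L$ be the ratio of the value of $Z$ for this outcome to its value when $2$ and $4$, with their signs, are exchanged. The conditional mean of $\log\cal L$ is the relative entropy between the laws of $(1,2,3,4)$ and $(1,4,3,2)$. It is therefore at least the relative entropy between the laws of $(1,2)$ and $(1,4)$. Reversing both signs of an edge preserves the weight, so the law of $(1,4)$ has density at most $1+o(1)$ with respect to the uniform law on pairs of signed unobserved half-edges. Hence $\E\,{\cal K}_r\le\E\log{\cal L}+o(1)$.

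The two new edges are asymptotically two uniform observed edges. Deleting them as in step 3, we find that $\E\log\cal L$ tends to
\[
\E\,\kappa_{12}\kappa_{34}\log\frac{\kappa_{12}\kappa_{34}}{\kappa_{14}\kappa_{32}}=-2\,\E\iint M\log(1-M)\,\alpha\otimes\alpha,
\]
where $\kappa_{ij}=\kappa(i\bond\bar j)$. Since $1-M\ge e^{-4y_0}$, this is at most $c\,\E I(M)$. This proves (a). \done

\section*{Appendix B - The Sign Law}

We prove Lemma~\ref{lem:law}. The left side of (\ref{star}) equals
\[
\sum_{j\ge2}(-1)^j(j-1)\mu_{2j}\binom C{2j}a^{C-2j}b^{2j}.
\]
For $C=4$, independent signs of mean $\sqrt\rho$ therefore work. For $C=6$, take all signs positive with probability $3\rho/4$, exactly one negative with probability $3\rho/4$, and fair signs otherwise. Then $(\mu_2,\mu_4,\mu_6)=(\rho,\rho/2,0)$, and both inequalities hold term by term for $\rho\le1/2$.

Let $C\ge8$. By homogeneity and evenness we may take $(a,b)=(\cos\chi,\sin\chi)$ with $0\le\chi\le\pi/2$. Put $z=\tan^2\chi$. Numerical inequalities below are evaluated at $\rho=\rho_c$. They are strict, so they persist for slightly larger $\rho$.

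\emph{Building blocks.} The \emph{balanced} law has exactly $d$ negative signs. It has $D=1$ and $\mu_2=-1/k$. Its contribution to (\ref{star}) is
\[
c_{\rm bal}(\chi)=\cos^C\chi-1+d\sin^2\chi,
\]
which is nonnegative and increasing.

For independent signs of mean $m$, write $\cos\chi+im\sin\chi=Re^{i\phi}$, so that $R^{-2}=1+(m^{-2}-1)\sin^2\phi$. Then $D=R^C\cos C\phi$, and the contribution to (\ref{star}) is $R^CG(\phi)$, where
\[
G(\phi)=\cos^C\phi-\cos\phi\cos k\phi-(d-1)\sin\phi\sin k\phi .
\]
We write $R_0$, $\phi_0$ and $D_0$ for the case $m=\sqrt\rho$, so (\ref{dom}) reads $D_\nu\ge D_0$.

Let $\Pi(t)=\re(1+i\sqrt t)^C$. Differentiation shows that
\[
4t^{3/2}\Pi''(t)=Ck(k-1)\int_0^{\sqrt t}x\operatorname{Im}(1+ix)^{k-2}dx .
\]
So $\Pi$ is convex on $[0,\tan^2(\pi/(k-2))]$. Also $G(\phi)=\cos^C\phi\,(1-\Pi+t\Pi')$ at $t=\tan^2\phi$. It follows that
\begin{equation}\label{G}
G(\phi)\ge0\qquad\mbox{for }k\phi\le7\pi/4 .
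\end{equation}
Indeed, convexity covers $k\phi\le\pi$. For $\pi\le k\phi\le3\pi/2$ every term of $G$ is nonnegative. On the remaining interval $-\sin k\phi\ge\cos k\phi$ and $(d-1)\tan\phi\ge1$.

Finally, $|\Pi'(t)|\le dk(1+t)^{d-1}$ and $(1+z)^d-1\ge dz(1+z/2)^{d-1}$. Hence, for $\eta\ge0$,
\begin{equation}\label{comp}
\Pi((\rho+\eta/k)z)+\eta\big((1+z)^d-1\big)\ge\Pi(\rho z)\qquad\mbox{if }\rho+\eta/k\le1/2 .
\end{equation}

\emph{The case $8\le C\le28$.} Use the balanced law with probability $1/4$. Otherwise use independent signs with $m^2=(4\rho+1/k)/3$. Then $\mu_2=\rho$. Let $\chi_1$ and $\chi_2$ be the angles at which $k\phi=7\pi/4$ and $k\phi=2\pi$.

For $\chi\le\chi_1$, (\ref{star}) follows from (\ref{G}). Inequality (\ref{G}) also says that $(1-\Pi(t))/t$ decreases on $(0,m^2z]$. So $\frac14+\frac34\Pi(m^2z)\ge\Pi(\frac34m^2z)$, and (\ref{comp}) with $\eta=1/4$ gives (\ref{dom}).

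For larger angles put $\Omega=(\cos^2\phi+(d-1)^2\sin^2\phi)^{1/2}$. Every quantity is an explicit function of $C$ and $\phi$, since $\sin\chi=R\sin\phi/m$ and $R_0^2=1-(1-\rho)\sin^2\chi$. Evaluation for the eleven values of $C$ gives
\begin{align*}
\mbox{at }\chi_1:&\quad c_{\rm bal}>0.9,&&R^C<0.26,&&R_0^C<0.2,\\
\mbox{at }\chi_2:&\quad c_{\rm bal}>1.48,&&3R^C\Omega<1.46,&&3R^C+4R_0^C<0.95 .
\end{align*}
The extreme values in the second line are $1.489$ at $C=28$, $1.450$ at $C=8$, and $0.941$ at $C=28$.

Both $R$ and $R_0$ decrease with $\chi$. On $[\chi_1,\chi_2]$ we have $G\ge-1$ and $\cos C\phi\ge0$, so the first line gives (\ref{dom}) and (\ref{star}). Beyond $\chi_2$ we use $G\ge-\Omega$. The product $R^C\Omega$ decreases there, since its logarithmic derivative with respect to $\log\sin^2\phi$ is at most $\frac12-d(1-R^2)\le R^C-\frac12<0$. So the second line gives both inequalities.

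\emph{The case $C\ge30$.} Put $p=3(k\rho+1)/(k+3)$, which is less than $0.6$. With probability $1-p$ use the balanced law. With probability $p$ use independent signs whose common mean is uniform on $[0,1]$. Then $\mu_2=\rho$ and
\[
D_\nu=1-p+p\Psi,\qquad\Psi=\frac{\sin(C+1)\chi}{(C+1)\sin\chi}=\frac{\cos C\chi+\cot\chi\sin C\chi}{C+1}.
\]

For $k\chi\le7\pi/4$, (\ref{star}) follows from (\ref{G}), because $\phi\le\chi$. In general, integrating by parts in the mean shows that the left side of (\ref{star}) is
\[
\big\{\cos^C\chi+(1-p)(d\sin^2\chi-1)\big\}+p\big(\tfrac12\cos C\chi-\tfrac32\Psi\big).
\]
For $k\chi\ge7\pi/4$ the last bracket has modulus at most $(1/4+36/(7\pi)^2)^{1/2}<0.57$. The minimum over $\chi$ of the term in braces is $(1-p)(d-1)(1-(1-p)^{1/(d-1)})$. This is concave in $p$, increases with $d$, and vanishes at $p=0$. At $p=0.6$ and $d=15$ it exceeds $0.354$. So it exceeds $0.57p$, which proves (\ref{star}).

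We turn to (\ref{dom}). For $\chi\le\pi/(k-2)$, convexity gives $1-p+p\int_0^1\Pi(m^2z)dm\ge\Pi(pz/3)$. Then (\ref{comp}) with $\eta=1-p$ applies.

For larger $\chi$ we use $\Psi\ge-1/4$. To check this bound, put $x=(C+1)\chi$. If $\pi\le x\le4.1$, then $|\Psi|\le(x-\pi)/(0.99x)<1/4$. If $x\ge4.1$, then $(C+1)\sin\chi>4$. It therefore suffices to show $1-D_0\ge5p/4$, and there are three ranges.

If $C\phi_0\le\pi/2$, then $\phi_0\ge\sqrt\rho\,\chi$ gives
\[
1-D_0\ge1-\cos C\phi_0\ge4(C\phi_0/\pi)^2\ge4\rho(1+6/k)>5p/4 .
\]
The last step follows from $4(k+9)>\frac{15}4(k+\sqrt k)$.

If $\pi/2\le C\phi_0\le3\pi/2$, then $D_0\le0$, and $5p/4<1$.

If $C\phi_0\ge3\pi/2$, then $d(R_0^{-2}-1)\ge10.99(\sqrt k-1)/C>2.5p$. Since $d\ge15$, this gives $R_0^{-C}\ge(1+p/6)^{15}$. The function $\log[(1+p/6)^{15}(1-5p/4)]$ is concave, vanishes at $p=0$ and is positive at $p=0.6$. Hence $D_0\le R_0^C<1-5p/4$. \done

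\end{document}
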